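\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bH}{\mathbf{H}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{A Short Proof of the Necessary Conditions for Complete Moving Target Defense in the DC Power Grid Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moving target defense (MTD) changes the branch susceptances of a power grid so that false data injection (FDI) attacks built from the old values are exposed. An MTD is complete if it exposes all of them. Zhang, Deng, Yau, Cheng and Chen gave necessary conditions for completeness in a grid with $n+1$ buses: there are at least $2n$ branches, at least $n$ branches are perturbed, the perturbed branches cover every bus, and no bus has only one branch. In this paper, we derive all of these conditions from one short argument. We work in their setting, the noiseless DC model with any set of meters that makes the grid observable before and after MTD. We draw the grid in the plane so that the slope of each branch is its perturbation ratio. Every such drawing that is not a single point is an undetected attack, and one is found at once whenever a condition fails. The proof uses no combined measurement matrix and does not distinguish full from partial metering. Moreover, when every branch flow is metered, we show that the bounds $2n$ and $n$ are attained by any grid that consists of two branch-disjoint spanning trees.
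\end{abstract}

\section{Introduction}

The operation of a power grid depends on state estimation, which converts meter readings into bus phase angles. Readings that fit no state are rejected by bad data detection (BDD). Liu \emph{et al.} \cite{liu2011} showed that an attacker who knows the topology and the branch susceptances can forge readings that pass this test. Moving target defense (MTD) answers such false data injection (FDI) attacks by changing some susceptances with distributed flexible AC transmission system (D-FACTS) devices, which makes the attacker's model out of date \cite{morrow2012,rahman2014}.

Several works have asked when an MTD is \emph{complete}, that is, when it exposes every attack built from the old model. Tian \emph{et al.} \cite{tian2019} and Liu \emph{et al.} \cite{liu2018} expressed this property through the rank of the matrix that combines the old and new measurement matrices. The threshold $2n$, for a grid with $n+1$ buses, goes back to these works. Zhang \emph{et al.} \cite{zhang2020} tied completeness to the network and to the perturbed branches. Their main theorem \cite[Theorem 4.3]{zhang2020} requires at least $2n$ branches and a perturbed branch at every bus. They added that at least $n$ branches must be perturbed, and that no bus may have only one branch \cite[Theorem 4.4]{zhang2020}. Xu \emph{et al.} \cite{xu2021} carried the bound $2n$ over to a linearized AC model.

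Other works have used spanning trees and cuts. Li \emph{et al.} \cite{li2020} obtained a spanning tree condition on the placement of devices by analyzing three classes of attacks. Liu and Wu \cite{liuwu2020} gave necessary conditions on the placement for a complete MTD, and graph conditions under which the combined matrix has maximum rank. Wang \emph{et al.} \cite{wang2022} used cycle basis matrices to show that even a multi-stage MTD needs devices on a spanning tree and cannot protect a cut with one branch. Sun \emph{et al.} \cite{sun2024} showed that an attack stays hidden if it shifts both ends of each perturbed branch equally. Together with \cite{zhang2020}, the last two are the closest to our argument.

In this paper, we give one proof for all the conditions of \cite{zhang2020}, under the same assumptions: the DC model, no noise, and observability before and after MTD. The idea is to use the angle shift seen by the operator and the angle shift intended by the attacker as the two coordinates of a bus. Each branch then prescribes a slope. Graphs with prescribed slopes are known in rigidity theory as direction networks, and were studied by Whiteley \cite{whiteley1988,whiteley1996} and by Streinu and Theran \cite{streinu2010}. We borrow their viewpoint but need none of their theorems. To our knowledge, it has not been used for MTD. Our contributions are the following:
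\begin{itemize}
\item First, we prove the necessary conditions of \cite{zhang2020} in a few lines, for full and partial metering together. The proof shows that the perturbed branches \emph{connect} all buses. This justifies the bound of $n$ perturbed branches, which covering alone does not imply.
\item Second, when every branch flow is metered, we use the same drawings to show that a complete MTD exists exactly when the grid has two branch-disjoint spanning trees, one of which can be perturbed. Hence neither bound can be raised.
\item Finally, we remove the case analysis from the proof of the remaining theorem of \cite{zhang2020}, which concerns the perturbation magnitude.
\end{itemize}
The first item is the purpose of the paper. Its proof is Appendix \ref{app:main}, and it does not depend on the other two.

Section \ref{sec:model} describes the models, and Section \ref{sec:problem} states the problem. Section \ref{sec:analysis} contains the results and the comparison with earlier proofs. Section \ref{sec:examples} works through two small grids, and Section \ref{sec:conclusion} concludes.

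\section{System Model and Threat Model}\label{sec:model}

We keep most of the notation of \cite{zhang2020}. Sets are calligraphic, and matrices and vectors are bold. The column space and the rank of a matrix are written $S(\cdot)$ and $R(\cdot)$. Proofs are collected in the appendices.

\subsection{System model}

The grid has a set $\mathcal{N}$ of $n+1\ge2$ buses and a set $\mathcal{L}$ of $l$ branches. A branch $k=\{i,j\}$ joins two distinct buses and has susceptance $b_k\neq0$. Parallel branches are allowed. One bus is the reference. A state $\bx\in\mathbb{R}^n$ lists the angles of the other buses, and \emph{every such vector is given the value $0$ at the reference bus}. In the DC model, the flow on branch $k$ from $i$ to $j$ is
\begin{equation}\label{eq:flow}
f_k=-b_k(x_i-x_j).
\end{equation}

\textbf{Measurements.} A meter reads either the flow on a branch or the injection at a bus, which is the sum of the flows leaving that bus. Any set of $m$ such meters is allowed. In every case, the branch flows determine the readings. In matrix form, the readings are
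\begin{equation}\label{eq:H}
\mathbf{z}=\bH\bx,\qquad \bH=\mathbf{M}\mathbf{D}\bA .
\end{equation}
Here $\bA$ is the $l\times n$ incidence matrix, with $(\bA\bx)_k=x_i-x_j$ for a fixed orientation of each branch, and $\mathbf{D}=\mathrm{diag}(-b_k)$. The $m\times l$ matrix $\mathbf{M}$ records which signed sum of flows each meter reads. It does not depend on the susceptances.

\textbf{State estimation and BDD.} The grid is \emph{observable} if $\bH\bx=\zero$ only for $\bx=\zero$. As in the analysis of \cite{zhang2020}, the readings are noiseless. The BDD then accepts $\mathbf{z}$ exactly when $\mathbf{z}\in S(\bH)$, and the estimate is the unique $\bx$ with $\mathbf{z}=\bH\bx$.

\subsection{Threat model}

The attacker knows $\bH$ and can alter the readings. To shift the estimate by $\by\in\mathbb{R}^n$, the attacker adds $\mathbf{a}=\bH\by$ to them. As long as the susceptances are unchanged, the BDD accepts the result \cite{liu2011}.

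\section{Problem Statement}\label{sec:problem}

\subsection{Moving target defense}

An MTD replaces each $b_k$ by $b'_k=\lambda_kb_k$, where $\lambda_k\neq0$ is the \emph{perturbation ratio}. The set of \emph{perturbed} branches is $\mathcal{L}_d=\{k:\lambda_k\neq1\}$. The meters stay in place, so the new measurement matrix is $\bH'=\mathbf{M}\mathbf{D}'\bA$ with $\mathbf{D}'=\mathrm{diag}(-b'_k)$. We assume that the grid is observable both before and after MTD. The same assumption is made in \cite{zhang2020}, whose estimators invert $\bH^T\bH$ and $\bH'^T\bH'$.

The attacker still uses $\bH$. The attack $\bH\by$ passes the new BDD exactly when $\bH\by=\bH'\bx$ for some $\bx$, and it then shifts the operator's estimate by $\bx$.

\begin{definition}[\cite{zhang2020}]
The \emph{stealthy attack space} is $\mathcal{A}_s=S(\bH)\cap S(\bH')$. The MTD is \emph{complete} if $\mathcal{A}_s=\{\zero\}$.
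\end{definition}

\subsection{Problem statement}

We ask what completeness demands of the network and of $\mathcal{L}_d$. We want an answer that follows directly from the flow equation (\ref{eq:flow}), and we want to know whether the resulting bounds are the best possible.

\section{Analysis of MTD by Drawing the Grid}\label{sec:analysis}

In this section, we first derive the necessary conditions for completeness. Next, we show that they are sharp. Lastly, we treat the perturbation magnitude.

\subsection{Necessary conditions for completeness}

Given $\bx,\by\in\mathbb{R}^n$, place bus $i$ at the point $(x_i,y_i)$ of the plane. The reference bus is then at the origin.

\begin{definition}
The pair $(\bx,\by)$ is a \emph{drawing} if
\begin{equation}\label{eq:slope}
y_i-y_j=\lambda_k(x_i-x_j)\quad\text{for every }k=\{i,j\}\in\mathcal{L}.
\end{equation}
\end{definition}

In words, the two ends of branch $k$ lie on a line of slope $\lambda_k$. Different buses may share a point.

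\begin{theorem}\label{thm:main}
Let the grid be fully or partially metered, and observable before and after MTD. The MTD is complete only if all of the following hold:
\begin{itemize}
\item[(i)] $l\ge2n$;
\item[(ii)] the graph $(\mathcal{N},\mathcal{L}_d)$ is connected, so the perturbed branches cover all $n+1$ buses and there are at least $n$ of them;
\item[(iii)] no bus has only one branch.
\end{itemize}
If a bus has only one branch, perturbed or not, then a stealthy attack can shift its estimated angle by any amount relative to the other buses.
\end{theorem}

\emph{Proof.} Given in Appendix \ref{app:main}.

Theorem \ref{thm:main} contains Theorems 4.3 and 4.4 of \cite{zhang2020}. It holds because every nonzero drawing gives a nonzero stealthy attack. If (i) fails, there are too few slopes to fix the $2n$ coordinates. If (ii) or (iii) fails, the whole grid can be drawn on two points.

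\begin{remark}[Comparison with earlier proofs]
The proof in \cite{zhang2020} first converts completeness into $R([\bH\ \bH'])=2n$ by the dimension formula for subspaces. It obtains (i) from a block factorization of this matrix under full metering, and then deletes rows to reach partial metering. A second argument, which selects independent columns of $\bH'$ and uses the support of $\bH'-\bH$, covers the $n$ non-reference buses. A third argument computes individual columns to obtain (iii). The arguments in \cite{wang2022} and \cite{sun2024} are built on cycle basis matrices and on a branch-by-branch decomposition of $\bH$, respectively.

Appendix \ref{app:main} needs none of these steps. Its count for (i) is the count that underlies \cite{tian2019,liu2018,zhang2020}, now made directly on the branch equations. Its two-point drawing merges two known attacks, the attack across an unperturbed cut \cite{wang2022,sun2024} and the attack across a single branch \cite{zhang2020,li2020,wang2022}. Both work for the same reason: all branches of the cut have the same ratio.
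\end{remark}

\begin{remark}[The number of perturbed branches]\label{rem:count}
In \cite{zhang2020}, the bound $|\mathcal{L}_d|\ge n$ is inferred from covering. However, as few as $\lceil(n+1)/2\rceil$ branches can cover all buses, so the inference needs the connectivity in (ii). Also, the abstract of \cite{zhang2020} says ``more than $n$'' branches, while the discussion after its Theorem 4.3 derives ``at least $n$.'' The latter is the correct reading, since the strict inequality fails in the example of Section \ref{sec:k4}.
\end{remark}

\subsection{Sharpness of the conditions}

Let $\mathcal{L}_p$ be the set of branches that can be given a ratio other than $1$, independently of one another.

\begin{theorem}\label{thm:trees}
Let the grid be connected, and let the flow on every branch be metered. A complete MTD with $\mathcal{L}_d\subseteq\mathcal{L}_p$ exists if and only if the grid has branch-disjoint spanning trees $\mathcal{T}_0$ and $\mathcal{T}_1$ with $\mathcal{T}_1\subseteq\mathcal{L}_p$. In that case, every MTD with $\mathcal{L}_d=\mathcal{T}_1$ is complete.
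\end{theorem}

\emph{Proof.} Given in Appendix \ref{app:trees}.

Under this metering, a grid that consists of two branch-disjoint spanning trees has $l=2n$ and admits a complete MTD with $|\mathcal{L}_d|=n$. Thus neither bound of Theorem \ref{thm:main} can be raised. The ideas behind Theorem \ref{thm:trees} are not new. The placement is in essence that of Liu and Wu \cite{liuwu2020}, and the extraction of two trees by a Laplace expansion is standard in rigidity theory \cite{whiteley1988,streinu2010}.

\subsection{Impact of the perturbation magnitude}

The remaining theorem of Zhang \emph{et al.} is also short once its three cases are treated together. Fix an MTD and an unperturbed branch $k$. Let $\gamma(\lambda)$ be the value of $R([\bH\ \bH'])$ when the ratio of $k$ is set to $\lambda$ and all other ratios are kept.

\begin{proposition}[{\cite[Theorem 4.9]{zhang2020}}]\label{prop:magnitude}
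For any set of meters, if $\gamma(\lambda^*)=\gamma(1)+1$ for one ratio $\lambda^*$, then $\gamma(\lambda)=\gamma(1)+1$ for every ratio $\lambda\neq1$.
\end{proposition}

\emph{Proof.} Given in Appendix \ref{app:magnitude}.

A single trial therefore tells the defender whether one more device raises the rank. The proof keeps the observation of \cite{zhang2020} that minors are affine in $\lambda$, and applies it to the whole matrix.

\section{Illustrative Examples}\label{sec:examples}

We revisit two 4-bus systems from \cite{zhang2020}. Both are fully metered, with $n=3$ and bus 1 as the reference. Since every flow is metered, $\bH\by=\bH'\bx$ is equivalent to (\ref{eq:slope}). By observability, $\dim\mathcal{A}_s$ is then the dimension of the space of drawings.

\subsection{A system with six branches}\label{sec:k4}

Let every pair of buses be joined, so that $l=2n$. First, perturb $\{1,2\}$ and $\{3,4\}$. These two branches cover all buses. Yet placing buses 1 and 2 at $(0,0)$ and buses 3 and 4 at $(1,1)$ gives a nonzero drawing, so the MTD is not complete.

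Next, perturb $\{1,2\}$, $\{1,3\}$ and $\{2,4\}$, as is done in \cite{zhang2020}. They form the path $3,1,2,4$, and the other branches form the path $1,4,3,2$. By Theorem \ref{thm:trees}, this MTD is complete for all ratios other than $1$. It perturbs exactly $n$ branches.

\subsection{A system with five branches}

Remove $\{2,4\}$, and take $\lambda_{12}=\lambda_{23}=1$, $\lambda_{13}=0.95$ and $\lambda_{14}=0.9$. In any drawing, bus 3 lies on the lines of slopes $1$ and $0.95$ through the origin, so it is at the origin. Bus 2 can slide along the line of slope $1$. Bus 4 lies on the lines of slopes $0.9$ and $\lambda_{34}$ through the origin, so it can slide exactly when $\lambda_{34}=0.9$. Hence $\dim\mathcal{A}_s=2$ for $\lambda_{34}=0.9$, and $\dim\mathcal{A}_s=1$ otherwise. This explains the last two rows of \cite[Table I]{zhang2020}, where $\lambda_{34}$ is $0.9$ and $0.96$.

\section{Conclusion}\label{sec:conclusion}

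In this paper, we reproved the necessary conditions of Zhang \emph{et al.} for a complete MTD, in the noiseless DC model with observability before and after MTD. A complete MTD forces every drawing of the grid, with the perturbation ratios as slopes, to collapse to a point. Counting coordinates gives $l\ge2n$, and drawings on two points give the other conditions. When every branch flow is metered, two branch-disjoint spanning trees attain both numerical bounds.

\appendices

\section{}\label{app:main}

\emph{Proof of Theorem \ref{thm:main}.} Multiplied by $-b_k$, equation (\ref{eq:slope}) says that the angles $\by$ before MTD and the angles $\bx$ after MTD send the same flow through branch $k$. Equal flows give equal readings, so every drawing gives a stealthy attack $\bH\by=\bH'\bx$. By observability, this attack is nonzero unless $\bx=\by=\zero$. It therefore suffices to find a nonzero drawing whenever a condition fails.

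If $l<2n$, the homogeneous system (\ref{eq:slope}) has fewer equations than unknowns, so it has a nonzero solution.

If (ii) or (iii) fails, the buses split into two nonempty groups such that all branches between the groups have the same ratio $\lambda$. For (ii), one group is a component of $(\mathcal{N},\mathcal{L}_d)$, and $\lambda=1$. For (iii), one group is the bus whose only branch is $k$, and $\lambda=\lambda_k$. Put the group containing the reference bus at $(0,0)$ and the other group at $(1,\lambda)$. Then (\ref{eq:slope}) holds within each group and between the groups, so this is a nonzero drawing.

The consequences in (ii) hold because a connected graph on $n+1\ge2$ vertices has no isolated vertex and at least $n$ edges. For the last claim, take the drawing for (iii) and any $s\in\mathbb{R}$. The stealthy attack $s\bH\by$ adds $s\bx$ to the estimate, which moves that bus by $\pm s$ relative to all the others. \hfill$\blacksquare$

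\section{}\label{app:trees}

\emph{Proof of Theorem \ref{thm:trees}.} The grid is connected and every flow is metered, so it is observable before and after any MTD.

(Sufficiency) Let $\mathcal{L}_d=\mathcal{T}_1$ and $\mathbf{a}=\bH\by=\bH'\bx$. Comparing the flow readings gives (\ref{eq:slope}). On $\mathcal{T}_0$ we have $\lambda_k=1$, so $\by-\bx$ takes equal values at the two ends of each branch of $\mathcal{T}_0$. It vanishes at the reference bus, so $\by=\bx$. On $\mathcal{T}_1$, equation (\ref{eq:slope}) now reads $(\lambda_k-1)(x_i-x_j)=0$ with $\lambda_k\neq1$. Since $\mathcal{T}_1$ is also a spanning tree, $\bx=\zero$, and so $\mathbf{a}=\zero$.

(Necessity) Let the MTD be complete. By the first paragraph of Appendix \ref{app:main}, the only drawing is zero. With $\mathbf{u}=\bx-\by$ and $\mathbf{\Lambda}=\mathrm{diag}(\lambda_k)$, system (\ref{eq:slope}) becomes
\begin{equation}
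\bA\mathbf{u}+(\mathbf{\Lambda}-\mathbf{I})\bA\bx=\zero .
\end{equation}
Hence some $2n$ rows of $[\bA\ \ (\mathbf{\Lambda}-\mathbf{I})\bA]$ form a nonsingular matrix. The Laplace expansion of its determinant along the first $n$ columns has a nonzero term
\begin{equation}
\pm\det(\bA_{\mathcal{T}_0})\det(\bA_{\mathcal{T}_1})\prod_{k\in\mathcal{T}_1}(\lambda_k-1),
\end{equation}
where $\mathcal{T}_0$ and $\mathcal{T}_1$ are disjoint sets of $n$ branches, and $\bA_{\mathcal{T}}$ consists of the rows of $\bA$ indexed by $\mathcal{T}$. The product is nonzero, so $\mathcal{T}_1\subseteq\mathcal{L}_d\subseteq\mathcal{L}_p$. Each $\mathcal{T}\in\{\mathcal{T}_0,\mathcal{T}_1\}$ connects all buses, since otherwise $\bA_{\mathcal{T}}$ would annihilate the indicator vector of a component that misses the reference bus. Having $n$ branches, each is a spanning tree. \hfill$\blacksquare$

\section{}\label{app:magnitude}

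\emph{Proof of Proposition \ref{prop:magnitude}.} Only one entry of $\mathbf{D}'$ depends on $\lambda$. Thus $[\bH\ \bH']=\mathbf{C}+(\lambda-1)\mathbf{E}$ for fixed matrices with $R(\mathbf{C})=\gamma(1)$ and $R(\mathbf{E})\le1$. In particular, $\gamma(\lambda)\le\gamma(1)+1$. Every minor is affine in $\lambda$, because the terms of its multilinear expansion that take two or more columns from $\mathbf{E}$ vanish. Choose a minor of order $\gamma(1)+1$ that is nonzero at $\lambda^*$. It vanishes at $\lambda=1$, so it vanishes nowhere else. \hfill$\blacksquare$

\begin{thebibliography}{14}

\bibitem{liu2011}
Y.~Liu, P.~Ning, and M.~K. Reiter, ``False data injection attacks against state estimation in electric power grids,'' \emph{ACM Trans. Inf. Syst. Secur.}, vol.~14, no.~1, 2011.

\bibitem{morrow2012}
K.~L. Morrow, E.~Heine, K.~M. Rogers, R.~B. Bobba, and T.~J. Overbye, ``Topology perturbation for detecting malicious data injection,'' in \emph{Proc. 45th Hawaii Int. Conf. Syst. Sci.}, 2012.

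\bibitem{rahman2014}
M.~A. Rahman, E.~Al-Shaer, and R.~B. Bobba, ``Moving target defense for hardening the security of the power system state estimation,'' in \emph{Proc. 1st ACM Workshop on Moving Target Defense}, 2014, pp.~59--68.

\bibitem{tian2019}
J.~Tian, R.~Tan, X.~Guan, and T.~Liu, ``Enhanced hidden moving target defense in smart grids,'' \emph{IEEE Trans. Smart Grid}, vol.~10, no.~2, 2019.

\bibitem{liu2018}
C.~Liu, J.~Wu, C.~Long, and D.~Kundur, ``Reactance perturbation for detecting and identifying FDI attacks in power system state estimation,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~12, no.~4, 2018.

\bibitem{zhang2020}
Z.~Zhang, R.~Deng, D.~K.~Y. Yau, P.~Cheng, and J.~Chen, ``Analysis of moving target defense against false data injection attacks on power grid,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~15, pp.~2320--2335, 2020. arXiv:1912.11372.

\bibitem{xu2021}
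W.~Xu, I.~M. Jaimoukha, and F.~Teng, ``Robust moving target defence against false data injection attacks in power grids,'' arXiv:2111.06346, 2021.

\bibitem{li2020}
B.~Li, G.~Xiao, R.~Lu, R.~Deng, and H.~Bao, ``On feasibility and limitations of detecting false data injection attacks on power grid state estimation using D-FACTS devices,'' \emph{IEEE Trans. Ind. Informat.}, vol.~16, no.~2, 2020.

\bibitem{liuwu2020}
B.~Liu and H.~Wu, ``Optimal D-FACTS placement in moving target defense against false data injection attacks,'' \emph{IEEE Trans. Smart Grid}, vol.~11, no.~5, 2020.

\bibitem{wang2022}
J.~Wang, J.~Tian, Y.~Liu, X.~Guan, D.~Yang, and T.~Liu, ``Multi-stage moving target defense: A security-enhanced D-FACTS implementation approach,'' arXiv:2206.01051, 2022.

\bibitem{sun2024}
K.~Sun, I.~Esnaola, and H.~V. Poor, ``Stealth attacks against moving target defense for smart grid,'' arXiv:2411.16024, 2024.

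\bibitem{whiteley1988}
W.~Whiteley, ``The union of matroids and the rigidity of frameworks,'' \emph{SIAM J. Discrete Math.}, vol.~1, no.~2, 1988.

\bibitem{whiteley1996}
W.~Whiteley, ``Some matroids from discrete applied geometry,'' in \emph{Matroid Theory}, Contemp. Math., vol.~197. Amer. Math. Soc., 1996.

\bibitem{streinu2010}
I.~Streinu and L.~Theran, ``Slider-pinning rigidity: A Maxwell--Laman-type theorem,'' \emph{Discrete Comput. Geom.}, vol.~44, 2010. arXiv:0712.0031.

\end{thebibliography}

\end{document}
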